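# $\sqrt n$-Regret against Any Realizable Policy in Markov Decision Processes with Function Approximation and Low Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online learning in Markov decision processes (MDPs) when the hypothesis class contains the value function of *some* policy, but perhaps not the optimal value function. The OLIVE algorithm gives $n^{2/3}$ regret against such a policy. The $\sqrt n$-regret algorithm AVE does not apply, because it needs a comparator that is optimal from every state. We give an algorithm, Joint Value-function Elimination (JOVE), with expected regret $\tilde O(HM^2\sqrt{An\ln|\mathcal F|})$ against every policy whose value function is realized. It requires only that the state distributions of the policies in the class span an $M$-dimensional space, which holds in every rank-$M$ MDP. JOVE runs only policies from the class, with no random actions and no switching within an episode. Its main tool is a test in which many hypotheses share the cost of learning unknown importance weights. We also show that the best rate becomes $n^{2/3}$ if only the Bellman rank is small, or if the comparator's value function is only correct on average. Both lower bounds hold for classes closed under concatenation.

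## 1 Introduction

Let $(\mathcal X,\mathcal A,H,p,r)$ be an episodic MDP with $A=|\mathcal A|$ actions, disjoint layers $\mathcal X_1,\dots,\mathcal X_H$ and a fixed initial state $x_1$. Rewards may be random. They are nonnegative and sum to at most $1$ in each episode. We write $V^\pi$ for the value function of a policy $\pi$, and $R(\pi)=V^\pi(x_1)$. A learner that runs $\pi^{(1)},\dots,\pi^{(n)}$ has regret

$$\mathrm{Reg}_n(\pi^\circ)=\mathbb E\sum_{i=1}^n\big(R(\pi^\circ)-R(\pi^{(i)})\big)$$

against a comparator $\pi^\circ$. We ask what must be known about $\pi^\circ$ for this to grow like $\sqrt n$.

### 1.1 Function approximation

We use the policy–value formulation of [1, Section 6] and [2]. A *hypothesis* is a pair $f=(\pi_f,v_f)$, where $\pi_f:\mathcal X\to\mathcal A$ and $v_f:\mathcal X\to[0,1]$, with $v_f=0$ after layer $H$. The learner is given a finite class $\mathcal F$ of hypotheses. The Bellman residual of $f$ at $x\in\mathcal X_h$ is

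$$e_f(x)=\mathbb E\big[v_f(x_h)-r_h-v_f(x_{h+1})\ \big|\ x_h=x,\ a_h=\pi_f(x)\big].$$

We call $f$ **exact** if $e_f\equiv0$, that is, if $v_f=V^{\pi_f}$.

The usual realizability assumption asks for an exact hypothesis with $v_f=V^*$. Exactness alone asks much less. For example, $\pi_f$ may be an expert that does well on its own trajectories and recovers poorly from other policies' mistakes.

### 1.2 Bellman rank and roll-in rank

Let $\mathcal D_{g,h}$ be the law of $x_h$ under $\pi_g$, and let $\mathcal E(f,\pi_g,h)=\mathbb E_{x\sim\mathcal D_{g,h}}[e_f(x)]$. Telescoping gives the policy loss decomposition of [2]:

$$v_f(x_1)-R(\pi_f)=\sum_{h=1}^H\mathcal E(f,\pi_f,h).\tag{1}$$

As in [2], $f$ is **valid** if $\mathcal E(f,\pi_g,h)=0$ for all $g\in\mathcal F$ and all $h$. Exact hypotheses are valid. The **Bellman rank** is the largest rank, over $h$, of the matrix $[\mathcal E(f,\pi_g,h)]_{f,g\in\mathcal F}$.

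**Assumption 1.1 (roll-in rank).** For each $h$, the measures $\{\mathcal D_{g,h}:g\in\mathcal F\}$ span a space of dimension at most $M$.

This implies Bellman rank at most $M$. It holds for every $\mathcal F$ if the transitions have rank $M$, for instance in a block MDP with $M$ latent states. The learner does not know the span, and has no class of features or densities for it.

### 1.3 From the optimal policy to any realizable policy

Our starting point is the following pair of results.

**Theorem 1.2 ([2]).** *Under Bellman rank $M$, OLIVE uses $\tilde O(M^2AH^3\ln(|\mathcal F|/\delta)/\varepsilon^2)$ episodes. With probability $1-\delta$ it returns a policy whose value is at least that of the best valid hypothesis, minus $\varepsilon$.*

**Theorem 1.3 ([1]).** *Suppose $\mathcal F$ has Bellman rank $M$, realizes $Q^*$, and is closed under concatenation (each layer of a hypothesis may be taken from a different member). Then AVE has expected regret $\tilde O\big(\sqrt{M^2AH^4n\ln^3|\mathcal F|}\big)$.*

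Running OLIVE and then committing gives regret of order $n^{2/3}$ against every valid hypothesis. AVE improves the rate but gives up this benchmark. Is that loss necessary? We show that it can be avoided under Assumption 1.1, for exact comparators.

**Theorem 1.4 (upper bound, informal).** *Under Assumption 1.1 there is an algorithm that runs only the policies $\{\pi_f:f\in\mathcal F\}$ and satisfies, for every exact $f^\circ\in\mathcal F$,*

$$\mathrm{Reg}_n(\pi_{f^\circ})=\tilde O\big(HM^2\sqrt{An\ln|\mathcal F|}\big).$$

Neither condition can be relaxed to its counterpart in Theorem 1.2.

**Theorem 1.5 (lower bounds, informal).** *If roll-in rank is replaced by Bellman rank, or exactness by validity, every algorithm has worst-case regret $\Omega((n/\ln n)^{2/3})$. This holds with two actions, a class closed under concatenation, and $M$, $H$, $\ln|\mathcal F|$ polylogarithmic in $n$.*

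Up to factors polynomial in $M,A,H,\ln|\mathcal F|$ and $\ln n$, the optimal rates are therefore as follows. (The rate $\sqrt n$ is already necessary for two-armed bandits.)

| | exact comparator | valid comparator |
|---|---|---|
| low roll-in rank | $\sqrt n$ | $n^{2/3}$ |
| low Bellman rank | $n^{2/3}$ | $n^{2/3}$ |

**Remark 1.6 (on-policy exploration).** OLIVE inserts a random action into its episodes, and AVE also switches between policies. Our algorithm does neither, so it respects any hard constraint that all policies in the class respect.

**Remark 1.7 (limitations).** Our bound holds in expectation. Where Theorem 1.3 also applies, our dependence on $H$ and $\ln|\mathcal F|$ is better and our dependence on $M$ is worse. Like OLIVE and AVE, the algorithm is not computationally efficient.

### 1.4 Notations

We write $[s]=\{1,\dots,s\}$ and $\mathbb I[\cdot]$ for an indicator. The notation $\tilde O$ hides factors polylogarithmic in $n$, $1/\varepsilon$, $H$, $M$ and $A$. We omit the norm parameter of [1, 2], since a barycentric spanner [15] always makes it $O(M)$.

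## 2 Technical overview

### 2.1 An overview of the AVE algorithm

AVE finds a good roll-in policy $\pi_g$ with a noticeable Bellman error at some layer $h$. It then estimates $\mathcal E(f,\pi_g,h)$ for all surviving $f$, by following $\pi_g$ to layer $h$ and switching to $\pi_f$ for a random $f$.

To keep the switch cheap, AVE first discards every $f$ that predicts a poor return from $\mathcal D_{g,h}$. Its authors observe that this may discard hypotheses with zero Bellman error. That is harmless when the comparator is optimal from every state. Our comparator may correctly predict a poor return from $\mathcal D_{g,h}$ and still be the best policy from $x_1$.

### 2.2 Key technical challenges and high-level ideas of our analysis

**(C1) Switching may be expensive.** Any switch may cost a constant. We must therefore test $f$ on episodes of other policies $\pi_{g_1},\dots,\pi_{g_S}$, using only the steps where they happen to take the action of $\pi_f$.

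Give each $\mathcal D_{g,h}$ a coordinate vector $\nu_g\in\mathbb R^M$. Suppose $f,g_1,\dots,g_S$ are independent draws from one distribution. At a typical state $x$, the vector $\nu_f$ is then a short linear combination of those $\nu_{g_i}$ with $\pi_{g_i}(x)=\pi_f(x)$. The coefficients are signed importance weights. They depend on $x$ only through the set of policies that agree with $\pi_f$ there. An exact hypothesis has zero mean residual under *any* such weights, so wrong weights cannot harm it.

**(C2) The weights are unknown.** They depend on $S$ unknown vectors, and $S$ must be polynomial in $n$ to cover rarely chosen actions. A union bound over these vectors costs $\tilde O(SM)$, which is too much for a $\sqrt n$ rate.

However, the vectors $\nu_{g_i}$ are the same for every hypothesis being tested. We test $f$ inside a panel of $S$ hypotheses, which bet against their own residuals and learn the weights together. Few members need to bet on any one transition, so the cost can be divided among them, leaving $\tilde O(M)$ each. Every member keeps its own account, so an exact member is safe whatever the others do.

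**(C3) The test works only on average over $f$.** We therefore cannot simply run the most optimistic hypothesis. We sample survivors with weights $\exp(v_f(x_1)/\epsilon)$, and restart a doubling schedule whenever one batch removes more than half of the weight. There may be many restarts. But if many are still to come, the current predictions must lie well above the comparator's value, and this surplus pays for them.

### 2.3 Additional assumptions and notations

Fix a layer $h$. Among the $\mathcal D_{g,h}$, choose a basis $\mu_1,\mu_2,\dots$ of their span that maximizes the absolute determinant. By Cramer's rule, $\mathcal D_{g,h}=\sum_k\nu_{g,k}\mu_k$ with $\|\nu_g\|_\infty\le1$. We pad with zeros so that $\nu_g\in\mathbb R^M$.

Let $\mu=\sum_k\mu_k$, which has mass at most $M$, and let $\psi_k=d\mu_k/d\mu$. Then $\|\psi(x)\|_1=1$, and $\mathcal D_{g,h}$ has density $d_g=\langle\nu_g,\psi\rangle\in[0,1]$. Define

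$$\bar d(x,a)=\max_{g\in\mathcal F}\ d_g(x)\,\mathbb I[\pi_g(x)=a].$$

Let $C$ be an upper bound on $\sum_a\int\bar d(x,a)\,d\mu(x)$ for all layers. This quantity is the coverability coefficient of [10], and **one can always take $C=MA$**. The algorithm is given $n$, $M$ and $C$. We assume $n\ge\max\{2,CM\}$, since otherwise our bound is trivial.

Let $\Gamma=\{-1,-1+\frac1n,\dots,1\}^M$, and let $\tilde\nu_g\in\Gamma$ satisfy $\|\tilde\nu_g-\nu_g\|_\infty\le\frac1{2n}$. The coordinates of $\nu_g$ sum to $1$ and $M\le n$, so $\tilde\nu_g\neq0$.

## 3 Related work

Bellman rank and validity were introduced in [2], and [1] obtained $\sqrt n$ regret under $Q^*$-realizability. Later frameworks include the Bellman eluder dimension [3], bilinear classes [4] and model-free decision-estimation coefficients [5]. For the type of Bellman error considered here, their algorithms take exploratory actions. We know of no earlier bound below $n^{2/3}$ against an arbitrary exact hypothesis, even in low-rank MDPs.

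Algorithms designed for low-rank MDPs assume a model class [6], a feature class [7] or density features [8]. With a policy class alone, the sample complexity is exponential in the rank [9].

On-policy exploration is known to suffice under coverability, given Bellman completeness [10] or a class that realizes density ratios [11]. The second result is closest to ours, since it also tests weighted Bellman errors. We have no weight class, and build the weights from the agreement pattern of sampled policies. The offline method of [12] also obtains test functions by comparing hypotheses.

Several of our ingredients are known. Exploring with a mixture of surviving policies comes from [13], and the exponential tilt toward optimistic hypotheses from [14]. We use the Prod update [16] and testing by betting [17]. The first inequality of Lemma A.1 is a leave-one-out leverage argument, as in [18]. Our lower bounds combine a lock with a costly informative action, as [19] does for partially observable MDPs, and hide latent states behind a random decoder, as in [9].

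## 4 The Joint Value-function Elimination (JOVE) algorithm

We set

$$J=\lceil\log_2n\rceil,\qquad S_j=2^j-1,\qquad L=\ln(2Hn^2),\qquad \Lambda=L+1+2M\ln(2n+1),$$

$$B=60HJM\sqrt{C\Lambda},\qquad \epsilon=11B\sqrt{\frac{J(1+\ln n)}{n\ln(2|\mathcal F|)}}.$$

> **Algorithm 1: JOVE-Main.** Start with $\mathcal G=\mathcal F$ and $N=1$. Repeat the following *batch*, stopping as soon as $n$ episodes have been run.
>
> 1. Let $P(f)\propto\mathbb I[f\in\mathcal G]\exp(v_f(x_1)/\epsilon)$.
> 2. Draw *explorers* $g_1,\dots,g_{S_J}$ and *companions* $f_2,\dots,f_{S_J}$ independently from $P$.
> 3. For each *level* $j\in[J]$, run $N$ episodes. In each one, draw $i$ uniformly from $[S_j]$ and run $\pi_{g_i}$.
> 4. Remove from $\mathcal G$ every $f$ that is rejected by Audit$(j,h;f,f_2,\dots,f_{S_j})$ for some $j\in[J]$ and $h\in[H]$.
> 5. If the new $\mathcal G$ has $P(\mathcal G)\ge1/2$, double $N$. Otherwise reset $N$ to $1$.
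>
> If $\mathcal G$ becomes empty, run any policy of the class in the remaining episodes.

**The weights.** Fix the explorers, vectors $\theta_1,\theta_2,\ldots\in\Gamma$ and a pair $(x,a)$. We say that $u\in\Gamma$ is *$s$-covered* at $(x,a)$ if there is $w\in\mathbb R^s$ with

$$u=\sum_{i\le s}w_i\theta_i,\qquad\|w\|_2\le1,\qquad w_i=0\text{ whenever }\pi_{g_i}(x)\ne a.\tag{2}$$

If $u$ is $S_j$-covered but not $S_{j-1}$-covered, let $W^j(x,a;\theta,u)\in\mathbb R^{S_j}$ be the solution of (2) of least norm, with $s=S_j$. Otherwise let $W^j(x,a;\theta,u)=0$. Note that $W^j$ is odd in $u$.

**The Audit procedure.** Put $S=S_j$. A *strategy* is a tuple $\sigma=(\theta_1,\dots,\theta_S,u_1,\dots,u_S)\in\Gamma^{2S}$. It guesses a vector for each explorer and each member of the panel $f_1,\dots,f_S$. For $t\in[N]$, let $i_t$ be the explorer index in the $t$-th episode of level $j$, and let $(x_t,a_t,r_t,x'_t)$ be that episode's transition at layer $h$. The audit collects no new data.

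> **Algorithm 2: Audit$(j,h;f_1,\dots,f_S)$.** Let $\rho=\sqrt{\Lambda/(680CM^2N)}$. Let $p_1$ be uniform on strategies and $Y_1=\dots=Y_S=0$. Member $k$ is *active* while $Y_k\le L$. For $t=1,\dots,N$:
>
> 1. Each strategy proposes stakes
> $$\hat\lambda_{t,k}(\sigma)=\rho S\cdot\mathbb I[k\text{ is active}]\cdot W^j_{i_t}\big(x_t,\pi_{f_k}(x_t);\theta,u_k\big),\qquad k\in[S].$$
> 2. Let $\lambda_t(\sigma)=\hat\lambda_t(\sigma)$ if $\|\hat\lambda_t(\sigma)\|_1\le1/5$, and $\lambda_t(\sigma)=0$ otherwise. Let $\bar\lambda_t=\sum_\sigma p_t(\sigma)\lambda_t(\sigma)$.
> 3. Let $\ell_{t,k}=v_{f_k}(x_t)-r_t-v_{f_k}(x_t')$. Add $\bar\lambda_{t,k}\ell_{t,k}-\bar\lambda_{t,k}^2/2$ to $Y_k$, for each $k$.
> 4. Let $p_{t+1}(\sigma)\propto p_t(\sigma)\big(1+\Phi_t(\lambda_t(\sigma))\big)$, where $\Phi_t(\lambda)=\langle\lambda,\ell_t\rangle-\|\lambda\|_2^2/2$.
>
> Reject $f_1$ if $Y_1>L$ at the end. Otherwise accept it.

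An inactive member stakes nothing, so it stays inactive. A member has a nonzero stake only if $a_t=\pi_{f_k}(x_t)$, by the last condition in (2). Since $|\ell_{t,k}|\le2$,

$$|\Phi_t(\lambda)|\le2.1\|\lambda\|_1<1/2\qquad\text{whenever }\|\lambda\|_1\le1/5,\tag{3}$$

so step 4 is well defined.

## 5 The analysis

Call $f$ *nearly exact* if $\sup_x|e_f(x)|\le1/n$. Call a batch *complete* if all its $JN$ episodes fit within the budget. Completeness is known when the batch starts, and it implies $N\le n$.

### 5.1 Analysis for sub-procedures

We condition on the history before a complete batch, so $P$ and $N$ are fixed. We also fix a layer $h$. Put $\theta^*_i=\tilde\nu_{g_i}$ and define

$$\beta_j(f)=\sum_{i\le S_j}\ \mathbb E_{x\sim\mathcal D_{g_i,h}}\Big[W^j_i\big(x,\pi_f(x);\theta^*,\tilde\nu_f\big)\,e_f(x)\Big].$$

This is the part of the Bellman error of $f$ that level $j$ can see. In the expectations below, $f\sim P$ is independent of the batch.

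**Lemma 5.1 (decomposition by levels).**

$$\mathbb E\Big|\mathcal E(f,\pi_f,h)-\sum_{j\le J}\beta_j(f)\Big|\le7M\sqrt{C/n}.$$

**Lemma 5.2 (Main Lemma for Audit).** *For each $j\in[J]$:*

*(a) A given nearly exact hypothesis is rejected by its audit at $(j,h)$ with probability at most $1/(Hn^2)$.*

*(b) $\mathbb E\big[|\beta_j(f)|\cdot\mathbb I[\text{the audit at }(j,h)\text{ accepts }f]\big]\le53M\sqrt{C\Lambda/N}$.*

Both lemmas are proved in Section 5.3. Let $\mathrm{gap}(f)=|v_f(x_1)-R(\pi_f)|\le1$, and let $\mathcal G'$ be the set of survivors after the batch. A survivor is accepted by all its audits. So (1), the two lemmas and $N\le n$ give

$$\mathbb E\sum_{f\in\mathcal G'}P(f)\,\mathrm{gap}(f)\le H\Big(53JM\sqrt{C\Lambda/N}+7M\sqrt{C/n}\Big)\le\frac B{\sqrt N}.\tag{4}$$

### 5.2 Regret analysis

Fix a nearly exact $f^\circ\in\mathcal F$ and put $v^\circ=v_{f^\circ}(x_1)$. For batch $b$, let $\mathcal G_b,P_b,N_b$ be the values at its start, and let $n_b\le JN_b$ be the number of episodes it runs. Let $\bar v_b=\mathbb E_{f\sim P_b}v_f(x_1)$, and let $n_\emptyset$ count the episodes run after $\mathcal G$ becomes empty.

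Given the history before batch $b$, the hypothesis run in each of its episodes has law $P_b$. Also $R(\pi_{f^\circ})\le v^\circ+H/n$ by (1). Hence

$$\mathrm{Reg}_n(\pi_{f^\circ})\le H+\mathbb E\Big[n_\emptyset+\sum_bn_b(v^\circ-\bar v_b)+\sum_bn_b\,\mathbb E_{P_b}\mathrm{gap}\Big].\tag{5}$$

**Bounding the prediction error.** A batch with $N_b=1$ contributes at most $J$ to the last sum. If instead $N_{b+1}=2N_b$, then $P_{b+1}\le2P_b$ on $\mathcal G_{b+1}$, so batch $b+1$ contributes at most

$$4JN_b\sum_{f\in\mathcal G_{b+1}}P_b(f)\,\mathrm{gap}(f).$$

By (4), given the history before a complete batch $b$, its successor contributes at most $J+4JB\sqrt{N_b}\le5JB\sqrt{N_b}$ in expectation. Every batch except the first follows a complete batch. Thus (5) gives $\mathrm{Reg}_n(\pi_{f^\circ})\le H+J+\mathbb EX$, where

$$X=n_\emptyset+\sum_bn_b(v^\circ-\bar v_b)+\sum_{b\text{ complete}}5JB\sqrt{N_b}.$$

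**The comparator survives.** There are at most $n/J$ complete batches, so $f^\circ$ is audited at most $nH$ times. By Lemma 5.2(a), it is removed with probability at most $1/n$. Since $X\le6Bn$ always, this event contributes at most $6B$ to $\mathbb EX$. From now on suppose that $f^\circ$ is never removed. In particular $n_\emptyset=0$.

**Paying for the restarts.** Let $Z_b=\sum_{f\in\mathcal G_b}\exp(v_f(x_1)/\epsilon)$, so that $Z_b\ge e^{v^\circ/\epsilon}$. The entropy of $P_b$ equals $\ln Z_b-\bar v_b/\epsilon$ and is at most $\ln|\mathcal F|$. Therefore

$$\bar v_b\ge\epsilon\ln Z_b-\epsilon\ln|\mathcal F|\ge v^\circ-\epsilon\ln|\mathcal F|.$$

Split the complete batches into *epochs* at the resets of $N$. Number the epochs $\tau=0,1,\dots$ backwards from the last one. The total weight $Z_b$ never increases, and each reset at least halves it. So a batch in epoch $\tau$ has $Z_b\ge2^\tau e^{v^\circ/\epsilon}$, which gives

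$$v^\circ-\bar v_b\le\epsilon\ln(2|\mathcal F|)-\epsilon(\tau+1)\ln2.$$

Let $m_\tau$ be the sum of the $N_b$ in epoch $\tau$. These values double, so the sum of their square roots is at most $3.5\sqrt{m_\tau}$. Consequently

$$X\le\epsilon n\ln(2|\mathcal F|)+J\sum_\tau\Big(17.5B\sqrt{m_\tau}-\epsilon(\tau+1)m_\tau\ln2\Big).$$

Maximizing over $m_\tau$ bounds the $\tau$-th term by $111B^2/(\epsilon(\tau+1))$. There are at most $n$ epochs, so

$$X\le\epsilon n\ln(2|\mathcal F|)+\frac{111JB^2(1+\ln n)}\epsilon\le22B\sqrt{J(1+\ln n)\,n\ln(2|\mathcal F|)}.$$

Adding $H+J+6B\le7B$ yields our main theorem. Taking $C=MA$ in it gives Theorem 1.4.

**Theorem 5.3.** *Under Assumption 1.1, for every nearly exact $f^\circ\in\mathcal F$, JOVE satisfies*

$$\mathrm{Reg}_n(\pi_{f^\circ})\le30B\sqrt{J(1+\ln n)\,n\ln(2|\mathcal F|)}=O\Big(H\sqrt{CM^3n\ln(2|\mathcal F|)}\ \ln^{5/2}(nH)\Big).$$

### 5.3 Proofs of Lemmas 5.1 and 5.2

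Say that $f$ is *missed at $(x,a,s)$* if $\pi_f(x)=a$ and $\tilde\nu_f$ is not $s$-covered at $(x,a)$ under $\theta^*$. Apply Lemma A.1 to the vectors $\tilde\nu_g\,\mathbb I[\pi_g(x)=a]$ with $g\sim P$. For independent $f,f'\sim P$, it gives

$$\Pr[f\text{ is missed at }(x,a,s)]\le\frac{2M}{s+1},\qquad\Pr[f,f'\text{ are both missed at }(x,a,s)]\le\frac{16M^2}{(s+1)^2}.\tag{6}$$

These probabilities include the draw of the explorers.

**Proof of Lemma 5.1.** The difference in the lemma equals $\int e_f(x)\,\xi(x)\,d\mu(x)$, where

$$\xi(x)=d_f(x)-\sum_{j\le J}\sum_{i\le S_j}W_i^j\big(x,\pi_f(x);\theta^*,\tilde\nu_f\big)\,d_{g_i}(x).$$

First let $\tilde\nu_f$ be $S_J$-covered at $(x,\pi_f(x))$. Being $s$-covered is monotone in $s$, and $\tilde\nu_f\ne0$ is not $0$-covered. So exactly one level has a nonzero weight vector $w$, and $\tilde\nu_f=\sum_iw_i\tilde\nu_{g_i}$. Since $\|w\|_1\le\sqrt{S_J}\le\sqrt{2n}$,

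$$|\xi(x)|=\Big|\Big\langle\nu_f-\sum_iw_i\nu_{g_i},\ \psi(x)\Big\rangle\Big|\le\frac{1+\sqrt{2n}}{2n}.$$

As $|e_f|\le2$ and $\mu$ has mass at most $M$, these states contribute at most $3M/\sqrt n$.

At every other state all weights vanish, and $\xi(x)=d_f(x)\le\bar d(x,\pi_f(x))$. By (6) with $s=S_J$, these states contribute, in expectation, at most

$$2\sum_a\int\bar d(x,a)\,\frac{2M}{2^J}\,d\mu(x)\le\frac{4CM}n\le4M\sqrt{C/n}.$$

Adding the two contributions and using $C\ge1$ proves the lemma. ∎

**Proof of Lemma 5.2(a).** Let $f_1$ be nearly exact. Condition on the explorers, the panel, the earlier rounds of the audit, and $(i_t,x_t)$. This determines $\lambda=\bar\lambda_{t,1}$, and $|\lambda|\le1/5$.

If $\lambda\ne0$, then $a_t=\pi_{f_1}(x_t)$. So $\ell_{t,1}$ has mean $e_{f_1}(x_t)$, and it lies in an interval of length $2$. Hoeffding's lemma gives

$$\mathbb E\exp\big(\lambda\ell_{t,1}-\lambda^2/2\big)\le\exp\big(\lambda e_{f_1}(x_t)\big)\le e^{1/(5n)}.$$

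Hence $\exp(Y_1-t/(5n))$, evaluated after round $t$, is a nonnegative supermartingale starting at $1$. Since $N\le n$, Markov's inequality bounds the rejection probability by $e^{1/5-L}\le1/(Hn^2)$. ∎

**Proof of Lemma 5.2(b).** Put $S=S_j$ and $f_1=f$, so that the panel consists of independent draws from $P$. Consider the strategy

$$\sigma^*=(\theta^*_1,\dots,\theta^*_S,\ s_1\tilde\nu_{f_1},\dots,s_S\tilde\nu_{f_S}),$$

where $s_k\in\{-1,1\}$ satisfies $s_k\beta_j(f_k)=|\beta_j(f_k)|$. It depends on the explorers and the panel, but not on the episodes. Write $\hat\lambda_t=\hat\lambda_t(\sigma^*)$.

*Step 1: no strategy can gain much.* An account changes only while it is at most $L$, and it grows by less than $1$ per round. So $\sum_kY_k\le S(L+1)$ at the end. On the other hand, concavity of $\Phi_t$ and $z\ge\ln(1+z)$ give

$$\begin{aligned}\sum_kY_k=\sum_t\Phi_t(\bar\lambda_t)&\ge\sum_t\ln\sum_\sigma p_t(\sigma)\big(1+\Phi_t(\lambda_t(\sigma))\big)\\&=\ln\Big(|\Gamma|^{-2S}\sum_\sigma\prod_t\big(1+\Phi_t(\lambda_t(\sigma))\big)\Big)\\&\ge\sum_t\ln\big(1+\Phi_t(\lambda_t(\sigma^*))\big)-2SM\ln(2n+1).\end{aligned}$$

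Each term of the last sum is at least $\langle\hat\lambda_t,\ell_t\rangle-10\|\hat\lambda_t\|_1^2$. If $\|\hat\lambda_t\|_1\le1/5$, this follows from (3) and the bound $\ln(1+z)\ge z-z^2$ for $z\ge-1/2$. Otherwise the term is $0$, while $\langle\hat\lambda_t,\ell_t\rangle\le2\|\hat\lambda_t\|_1\le10\|\hat\lambda_t\|_1^2$. Thus, on every sample path,

$$\sum_t\langle\hat\lambda_t,\ell_t\rangle\le S\Lambda+10\sum_t\|\hat\lambda_t\|_1^2.\tag{7}$$

*Step 2: $\sigma^*$ gains from every active member.* Condition on the explorers, the panel and the rounds before $t$. Then $i_t$ is uniform on $[S]$ and $x_t\sim\mathcal D_{g_{i_t},h}$. Whenever $\hat\lambda_{t,k}\ne0$, the mean of $\ell_{t,k}$ given $(i_t,x_t)$ is $e_{f_k}(x_t)$. Since $W^j$ is odd in $u$, the conditional mean of $\hat\lambda_{t,k}\ell_{t,k}$ is

$$\rho\,|\beta_j(f_k)|\cdot\mathbb I[k\text{ is active in round }t].$$

A member that is active at the end was active in every round. The updates treat all members alike, and the panel is exchangeable. Therefore

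$$\mathbb E\sum_t\langle\hat\lambda_t,\ell_t\rangle\ge\rho NS\cdot\mathbb E\big[|\beta_j(f_1)|\,\mathbb I[f_1\text{ is accepted}]\big].\tag{8}$$

*Step 3: few members bet at once.* Let $U(x,a)$ be the number of panel members missed at $(x,a,S_{j-1})$. Since $S\le2(S_{j-1}+1)$, the bounds (6) give

$$\mathbb E\,U(x,a)^2\le4M+64M^2\le68M^2.$$

Write $w^k(x)=W^j(x,\pi_{f_k}(x);\theta^*,\tilde\nu_{f_k})$. If $\pi_{g_i}(x)=a$, then $w_i^k(x)$ can be nonzero only for the members $k$ counted by $U(x,a)$. Each $w^k(x)$ has norm at most $1$, so the triangle inequality gives

$$\sum_{i:\ \pi_{g_i}(x)=a}\Big(\sum_k|w^k_i(x)|\Big)^2\le U(x,a)^2.$$

For these $i$ we also have $d_{g_i}(x)\le\bar d(x,a)$. Dropping the activity indicators, we obtain

$$\begin{aligned}\mathbb E\|\hat\lambda_t\|_1^2&\le\rho^2S\ \mathbb E\sum_{i\le S}\int d_{g_i}(x)\Big(\sum_k|w_i^k(x)|\Big)^2d\mu(x)\\&\le\rho^2S\sum_a\int\bar d(x,a)\,\mathbb E\,U(x,a)^2\,d\mu(x)\ \le\ 68\rho^2SCM^2.\end{aligned}\tag{9}$$

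Take expectations in (7), use (8) and (9), and divide by $\rho NS$. The quantity in the lemma is at most

$$\frac\Lambda{\rho N}+680\rho CM^2=2M\sqrt{680C\Lambda/N}\le53M\sqrt{C\Lambda/N}.\qquad∎$$

## 6 Lower bounds

**Theorem 6.1.** *Let $n\ge8$, $D=\lceil\log_2(8n)\rceil$, $H=D+2$ and $A=2$. There are two families of MDPs. Each has one class $\mathcal F$, closed under concatenation, with $\log_2|\mathcal F|\le DH$.*

*(a) Every MDP of the first family has Bellman rank at most $D+1$ and an exact $f^\circ\in\mathcal F$.*

*(b) Every MDP of the second family has transition rank at most $9D$ and a valid $f^\circ\in\mathcal F$.*

*For each family, every algorithm has $\mathrm{Reg}_n(\pi_{f^\circ})\ge\frac1{16}(n/D)^{2/3}$ on some member. The algorithm may run arbitrary policies.*

The two families encode the same game with different states.

### 6.1 A guessing game

Let $\Delta=\frac1{8D}(D/n)^{1/3}$. Since $D\le n$, we have $D\Delta\le1/8$. The game has a secret word $y^*\in\{0,1\}^D$. For a word $y$, let $\kappa(y)$ be the first position where it differs from $y^*$, and put $\kappa(y^*)=0$.

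The first step of an episode reveals a uniform index $k\in[D]$. In the next $D$ steps the learner types a word $y$. In the last step it answers with a bit $a$. The only reward comes at this step. It is Bernoulli with mean

$$\begin{cases}\frac12+\Delta\,\mathbb I[y=y^*]&\text{if }a=y_k,\\[2pt]\frac14+D\Delta\,\mathbb I[\kappa(y)=k]&\text{if }a\ne y_k.\end{cases}$$

We call an answer $a\ne y_k$ a *probe*. The *loss* of an episode is $\frac12+\Delta$ minus the mean above. It is nonnegative, at least $\Delta$ if $y\ne y^*$, and at least $1/8$ for a probe.

Let $\pi_u$ be the policy that types $u$ and answers $u_k$. Then $R(\pi_{y^*})=\frac12+\Delta$, so the regret against $\pi_{y^*}$ is the expected total loss.

**Lemma 6.2.** *If $y^*$ is uniform, any learner has total loss at least $\frac18(n/D)^{2/3}$ with probability at least $5/8$.*

*Proof.* Let $T=\lfloor(n/D)^{2/3}\rfloor$. Truncate the transcript just before the reward of the $(T+1)$-th probe, if there is one. Let $E$ be the event that $y^*$ is not typed in the truncated transcript. On $E$, either there are $T+1$ probes or $y^*$ is never typed. So the total loss is at least $\min\{(T+1)/8,\ n\Delta\}=\frac18(n/D)^{2/3}$.

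Deleting the bonus $\Delta\,\mathbb I[y=y^*]$ does not change the probability of $E$. Deleting the probe bonus as well gives a null game that does not depend on $y^*$. In the null game, $\Pr[E]\ge1-n/2^D\ge7/8$.

For each $y^*$, the truncated transcript contains at most $T$ probe rewards. So the KL divergence of its law in the null game from its law with the probe bonus is at most

$$T\cdot\mathrm{kl}\big(\tfrac14,\tfrac14+D\Delta\big)\le\tfrac{16}3T(D\Delta)^2\le\tfrac1{12}.$$

By Pinsker's inequality, the two probabilities of $E$ differ by at most $1/4$. ∎

We also need the mean reward $J_{y^*}(y,u)$, averaged over $k$, of typing a fixed word $y$ and answering $u_k$. Write $\operatorname{dist}$ for Hamming distance. Then

$$J_{y^*}(y,u)=\frac12-\frac{\operatorname{dist}(y,u)}{4D}+\Delta\cdot\begin{cases}1-\operatorname{dist}(y^*,u)/D&\text{if }\kappa(y)=0,\\ \mathbb I[u_{\kappa(y)}=y^*_{\kappa(y)}]&\text{otherwise.}\end{cases}\tag{10}$$

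In particular, when the secret is $u$,

$$J_u(y,u)=\frac12+\Delta-\frac{\operatorname{dist}(y,u)}{4D}\qquad\text{for every }y.\tag{11}$$

In both families, $\mathcal F$ is the closure under concatenation of hypotheses $f_u=(\pi_u,v_u)$, $u\in\{0,1\}^D$, and $f^\circ=f_{y^*}$. Thus $|\mathcal F|\le2^{DH}$, and every policy in $\mathcal F$ types a fixed word that does not depend on $k$.

### 6.2 Proof of Theorem 6.1(a)

Let the state consist of $k$ and the prefix typed so far. Let $v_u$ be the value function of $\pi_u$ in the game with secret $u$. Then $f_{y^*}$ is exact, and Lemma 6.2 gives the regret bound.

It remains to bound the Bellman rank. The first layer has one state, so its rank is at most $1$. Now let the roll-in type $y$. By (11), the average of $v_u(k,y_{\le m})$ over $k$ is

$$\frac12+\Delta-\frac{\operatorname{dist}(y_{\le m},u_{\le m})}{4D}.$$

So at the layer with prefix length $m<D$, the Bellman error of any concatenated hypothesis is an affine function of $y_{\le m}$. The rank there is at most $m+1\le D$.

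At the last layer, a hypothesis that agrees with $f_u$ has error $J_u(y,u)-J_{y^*}(y,u)$. By (10) and (11), this depends on $y$ only through $\kappa(y)$. The rank there is at most $D+1$. ∎

### 6.3 Proof of Theorem 6.1(b)

The *status* of an episode takes one of three values: no typing mistake so far, first mistake at position $k$, or first mistake elsewhere. Let $K=8Hn^2$. At each layer, partition the label set $[3K]$ into three blocks of size $K$, one for each status.

After the first layer, the state is $(k,b,\omega)$. Here $b=y_k$ if that bit has been typed, and $b$ is blank otherwise. The label $\omega$ is uniform in the block of the current status. The family consists of all choices of the secret and the partitions.

The label determines the status. The triple $(k,b,\text{status})$ and the action determine the next triple and the mean reward. So this is a block MDP with at most $9D$ latent states per layer. Define

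$$v_u(x_1)=\tfrac12+\Delta,\qquad v_u(k,b,\omega)=\tfrac12+\Delta-\tfrac14\,\mathbb I[b=1-u_k].$$

Before the last layer, a step of $\pi_u$ leaves $v_u$ unchanged, so the residual is zero. At the last layer, under a roll-in that types $y$, the mean of $v_{y^*}$ equals $J_{y^*}(y,y^*)$ by (11). Hence $f_{y^*}$ is valid.

Now draw the secret and the partitions independently and uniformly. Given the past and the current status, a new label repeats an earlier label of its layer with probability at most $n/K$. Otherwise, by symmetry, it is uniform over the unseen labels.

We can therefore couple the interaction with one in which each layer's labels are uniformly random, distinct and independent of the game. The coupling fails with probability at most $Hn^2/K=1/8$. In the second interaction the labels are only internal randomness for the learner, so Lemma 6.2 applies. The total loss is thus at least $\frac18(n/D)^{2/3}$ with probability at least $1/2$. Averaging gives a member of the family with the claimed regret. ∎

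## 7 Extension to infinite hypothesis space

Theorem 5.3 needs only near exactness, so covering arguments apply. For example, an infinite class of value functions may be replaced by a $1/(2n)$-cover in the supremum norm.

The same idea handles randomized policies. Let $\Pi$ be a class of randomized policies, and $\mathcal Q$ a class of functions $\mathcal X\times\mathcal A\to[0,1]$. Let $\mathcal N_\Pi$ and $\mathcal N_{\mathcal Q}$ be their proper covering numbers at radius $\eta=1/(3n)$. We use total variation distance, uniformly over states, for $\Pi$, and the supremum norm for $\mathcal Q$.

**Corollary 7.1.** *Suppose the state distributions of the policies in $\Pi$ span a space of dimension at most $M$ at each layer. There is an algorithm that runs only policies in $\Pi$ and satisfies, for every $\pi\in\Pi$ with $Q^\pi\in\mathcal Q$,*

$$\mathrm{Reg}_n(\pi)=\tilde O\Big(HM^2\sqrt{An\ln(2\mathcal N_\Pi\mathcal N_{\mathcal Q})}\Big).$$

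*Proof.* Append a fresh uniform seed $\omega\in[0,1]$ to every state, and add a dummy initial state $x_0$. This preserves the roll-in rank and turns each randomized policy $\pi'$ into a deterministic map $\pi'(x,\omega)$.

For each pair $(\pi',q)$ from the two covers, form the hypothesis with policy $\pi'$ and

$$v(x,\omega)=q(x,\pi'(x,\omega)),\qquad v(x_0)=\mathbb E_{a\sim\pi'(x_1)}q(x_1,a).$$

If $\pi'$ and $q$ are within $\eta$ of $\pi$ and $Q^\pi$, the Bellman equation for $Q^\pi$ bounds the residual by $3\eta=1/n$ in absolute value. Also $v(x_0)\ge R(\pi)-2\eta$, so (1) gives $R(\pi')\ge R(\pi)-(H+1)/n$. Apply Theorem 5.3 with $C=MA$. ∎

## 8 Conclusion

Under low roll-in rank, realizing the value function of a single policy is enough for $\sqrt n$ regret against that policy, and the learner never has to leave its policy class. Under low Bellman rank alone, or against the valid hypotheses of OLIVE, the optimal rate is $n^{2/3}$. Our hard instances have rank logarithmic in $n$, so the exponents at a fixed rank remain open. So does the optimal dependence on $M$ in Theorem 5.3.

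## References

[1] K. Dong, J. Peng, Y. Wang, Y. Zhou. $\sqrt n$-regret for learning in Markov decision processes with function approximation and low Bellman rank. COLT 2020.

[2] N. Jiang, A. Krishnamurthy, A. Agarwal, J. Langford, R. Schapire. Contextual decision processes with low Bellman rank are PAC-learnable. ICML 2017.

[3] C. Jin, Q. Liu, S. Miryoosefi. Bellman eluder dimension: new rich classes of RL problems, and sample-efficient algorithms. NeurIPS 2021.

[4] S. Du, S. Kakade, J. Lee, S. Lovett, G. Mahajan, W. Sun, R. Wang. Bilinear classes: a structural framework for provable generalization in RL. ICML 2021.

[5] H. Liu, C.-Y. Wei, J. Zimmert. An improved model-free decision-estimation coefficient with applications in adversarial MDPs. arXiv:2510.08882.

[6] R. Huang, J. Cheng. Near-optimal PAC learning for low-rank MDPs. arXiv:2612.28975.

[7] Z. Mhammedi, A. Block, D. Foster, A. Rakhlin. Efficient model-free exploration in low-rank MDPs. arXiv:2307.03997.

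[8] A. Huang, J. Chen, N. Jiang. Reinforcement learning in low-rank MDPs with density features. ICML 2023.

[9] A. Sekhari, C. Dann, M. Mohri, Y. Mansour, K. Sridharan. Agnostic reinforcement learning with low-rank MDPs and rich observations. NeurIPS 2021.

[10] T. Xie, D. Foster, Y. Bai, N. Jiang, S. Kakade. The role of coverage in online reinforcement learning. ICLR 2023.

[11] P. Amortila, D. Foster, N. Jiang, A. Sekhari, T. Xie. Harnessing density ratios for online reinforcement learning. ICLR 2024.

[12] T. Xie, N. Jiang. Batch value-function approximation with only realizability. ICML 2021.

[13] M. Dudík, D. Hsu, S. Kale, N. Karampatziakis, J. Langford, L. Reyzin, T. Zhang. Efficient optimal learning for contextual bandits. UAI 2011.

[14] T. Zhang. Feel-good Thompson sampling for contextual bandits and reinforcement learning. SIAM J. Math. Data Sci., 2022.

[15] B. Awerbuch, R. Kleinberg. Online linear optimization and adaptive routing. J. Comput. Syst. Sci., 2008.

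[16] N. Cesa-Bianchi, Y. Mansour, G. Stoltz. Improved second-order bounds for prediction with expert advice. Machine Learning, 2007.

[17] G. Shafer. Testing by betting: a strategy for statistical and scientific communication. J. R. Stat. Soc. A, 2021.

[18] M. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, A. Sidford. Uniform sampling for matrix approximation. ITCS 2015.

[19] F. Chen, H. Wang, C. Xiong, S. Mei, Y. Bai. Lower bounds for learning in revealing POMDPs. ICML 2023.

## Appendix A. Probabilistic tools

A list of vectors *covers* $z$ if $z$ is a linear combination of them whose coefficient vector has Euclidean norm at most $1$. The zero vector is always covered.

**Lemma A.1.** *Let $s\ge0$, and let $z_1,\dots,z_s,z,z'$ be i.i.d. vectors in $\mathbb R^M$. The list $z_1,\dots,z_s$ fails to cover $z$ with probability at most $2M/(s+1)$. It covers neither $z$ nor $z'$ with probability at most $16M^2/(s+1)^2$.*

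*Proof.* Let $Z$ be any matrix with $M$ rows, and let $O$ be the orthogonal projector onto its row space. Then $ZO=Z$ and $\sum_kO_{kk}\le M$.

We claim that if a set $I$ of columns has $\sum_{k\in I}O_{kk}\le1/2$, then each column in $I$ is covered by the columns outside $I$. Indeed, $0\preceq O_{II}\preceq\mathrm{Id}/2$, and $ZO=Z$ gives

$$Z_I=Z_{I^c}F,\qquad F=O_{I^cI}(\mathrm{Id}-O_{II})^{-1}.$$

Since $O^2=O$, we have $O_{I^cI}^\top O_{I^cI}=O_{II}-O_{II}^2$. Thus $F^\top F=O_{II}(\mathrm{Id}-O_{II})^{-1}\preceq\mathrm{Id}$, which proves the claim.

Taking $|I|=1$ shows that, in any list, at most $2M$ vectors are not covered by the others. Exchangeability of $s+1$ vectors gives the first bound.

In a list of $s+2$ vectors, call an ordered pair of distinct indices *bad* if the other $s$ vectors cover neither of its vectors. By the claim, one index $k$ of a bad pair has $O_{kk}>1/4$, and there are at most $4M$ such indices. Once $k$ is deleted, the other vector of the pair is not covered by the rest of the list, which leaves at most $2M$ choices for it. Counting both orders, there are at most $16M^2$ bad pairs among $(s+2)(s+1)$. Exchangeability gives the second bound. ∎
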